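\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bM}{\mathbf M}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\erf}{erf}

\title{Optimal Strategies in Large Symmetric Zero-sum Games\\ with Skewed Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brandl proved that the support of the optimal strategy of a random symmetric zero-sum game is a uniformly random set of odd size, provided that the distribution of games is invariant under certain sign changes and the optimal strategy is almost surely unique. We determine what happens in large games without these two assumptions. The payoffs above the diagonal are assumed to be independent, with mean $0$, variance $1$, and uniformly bounded moments of order $4+\varepsilon$. They may be skewed, discrete, and differently distributed. We show that the optimal strategy is unique with probability tending to $1$, and we find the distribution of its support up to a vanishing error in total variation. It is the uniform distribution on odd sets, tilted by an explicit function of the third moments. This gives a necessary and sufficient condition for the uniform law to hold asymptotically. We also determine the joint distribution of all weights of the optimal strategy to any polynomial accuracy.
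\end{abstract}

\noindent\textbf{JEL Classification Codes:} C62, C72

\section{Introduction}

A symmetric zero-sum game with $n$ actions is described by a skew-symmetric matrix $G$. A player who chooses action $i$ against action $j$ receives $G_{ij}$ from the opponent. The value of the game is $0$, and a randomized strategy is \emph{optimal} if no action earns a positive expected payoff against it. The support of an optimal strategy also has a meaning outside game theory. In antisymmetric Lotka--Volterra dynamics, for instance, it identifies the species or quantum states that survive \cite{KWKF}.

Brandl \cite{Brandl} showed that in a random game every set of odd size is the support with probability $2^{-(n-1)}$. He assumes that the distribution is \emph{symmetric}, meaning invariant under negating all payoffs between a set of actions and its complement, and \emph{regular}, meaning that the optimal strategy is almost surely unique. Symmetry forces each payoff to have the same law as its negative. It therefore excludes contests that are fair on average but in which one side usually loses a little and occasionally wins a lot. Regularity fails for many discrete distributions.

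In this paper we drop both assumptions and let $n$ grow. Let $X$ be a random game whose payoffs above the diagonal are independent, with mean $0$, variance $1$, and uniformly bounded moments of order $4+\varepsilon$. Put
\[
\gamma_i=\frac1n\sum_{j}\E X_{ij}^3,\qquad \rho=\frac1n\sum_i\gamma_i^2 .
\]
Thus $\gamma_i$ is the average skewness of action $i$. We prove (Theorem~\ref{thm:main}) that the optimal strategy is unique with probability $1-o(1)$, and that a set $S$ of odd size is its support with probability
\begin{equation}\label{eq:intro}
2^{-(n-1)}\exp\Bigl(-\frac{4\sqrt2}{3\pi\sqrt n}\sum_{i\in S}\gamma_i-\frac{4\rho}{9\pi^2}\Bigr),
\end{equation}
up to errors whose absolute values, summed over all $S$, tend to $0$. The theorem also couples the whole optimal strategy, to within any fixed power of $1/n$, with an explicit vector built from independent random variables.

It follows that the total variation distance from Brandl's law is $\erf(\sqrt\rho/(3\pi))+o(1)$. In our class of games his conclusion therefore holds asymptotically if and only if $\rho\to0$. It fails when the payoffs above the diagonal have a common fixed law with nonzero third moment. The \emph{size} of the support, however, asymptotically follows the law that his theorem predicts, whatever the third moments are (Corollary~\ref{cor}).

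The uniform law was found by Fisher and Reeves \cite{FR} for random tournaments and by Roberts \cite{Roberts} for i.i.d.\ payoffs with an even density. Brandl's theorem contains both results. Zero-sum games in which all $n^2$ entries are independent have a parallel literature, which includes the simulations of Faris and Maier \cite{FM} and the bounds of Jonasson \cite{Jonasson}. Cosson and Massouli\'e \cite{CM} proved that the value of a Gaussian game fluctuates on the scale $1/n$. Zhou \cite{Zhou} obtained a joint central limit theorem for the value and the support size, the limiting empirical distribution of the weights, and uniqueness with exponentially high probability. These results need only a finite variance, but they concern i.i.d.\ entries with a symmetric law. In random matrix theory, Nguyen and Vu \cite{NV} showed that $n^c$ coordinates of the normal vector of a random hyperplane are jointly asymptotically Gaussian. Our problem needs different information about null vectors, namely the exponentially small probability that all coordinates are positive, up to a factor $1+o(1)$.

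As in \cite{Brandl}, we treat separately the probability that the subgame on $S$ has a positive null vector (Proposition~\ref{prop:inside}) and the probability that no action outside $S$ beats this vector (Proposition~\ref{prop:outside}). Sign changes are no longer available, so we compute both by Fourier analysis, after adding a very small Gaussian perturbation that is removed at the end. Several ideas come from earlier work. We start from the Kac--Rice formula \cite{AW}, and integral formulas of this kind were applied to equilibria by McLennan \cite{McLennan}. The use of the Brascamp--Lieb inequality on products of characteristic functions follows Ball \cite{Ball} and Rudelson and Vershynin \cite{RV15}. That generic coefficients suppress lattice effects is a theme of \cite{RV08,KS}. Perturbing discrete games, and controlling atypical strategies through the total mass of a likelihood ratio, also occur in \cite{Zhou}.

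\section{Preliminaries}

Let $N=\{1,\dots,n\}$. A \emph{game} is a real skew-symmetric matrix $G$ indexed by $N$. A probability vector $p$ is \emph{optimal} if $Gp\le0$. We write $p_+$ for the support of $p$, and $G_S$, $p_S$ for restrictions to $S\subseteq N$. Vectors indexed by $S$ are extended by zero when necessary, and $|v|$ is the Euclidean norm. Since $p^TGp=0$, a strategy with support $S$ is optimal exactly when
\begin{equation}\label{eq:opt}
G_Sp_S=0\quad\text{and}\quad (Gp)_i\le0\ \text{ for all } i\notin S .
\end{equation}
We use two facts from \cite{Brandl}. A unique optimal strategy has a support of odd size. A game with an absolutely continuous distribution almost surely has a unique optimal strategy.

We also use the geometric Brascamp--Lieb inequality \cite{Ball}. If unit vectors $v_e$ in a Euclidean space and numbers $r_e>0$ satisfy $\sum_e r_ev_ev_e^T=I$, then for nonnegative integrable functions $F_e$ on $\R$,
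\begin{equation}\label{eq:BL}
\int\prod_eF_e(v_e^Tw)^{r_e}\,dw\le\prod_e\Bigl(\int F_e\Bigr)^{r_e}.
\end{equation}

The rest of this section concerns Pfaffians and hafnians. Let $|S|=k=2l+1$, let $H=(2l-1)!!$, and fix a unit vector $u\in\R^S$. An \emph{edge} $e$ is a pair $i<j$ in $S$, and $A_e=A_{ij}$. Identify a complex skew-symmetric matrix $A$ on $S$ with the $2$-form $\omega_A$ whose coefficients are the $A_e$. For $V\subseteq S$ with $|V|=2v+1$, let $P_V(A)$ be the coefficient indexed by $V$ in $u\wedge\omega_A^v/v!$. Equivalently,
\[
P_V(A)=\sum_{j\in V}\pm u_j\Pf(A_{V\setminus j}).
\]
Adding a matrix $wu^T-uw^T$ to $A$ does not change $P_V(A)$.

In a suitable orthonormal basis, $\omega_A=\sum_{r\le l}\sigma_r\,b_{2r-1}\wedge b_{2r}$ with $\sigma_r\ge0$ (see \cite{Youla} for complex $A$). Hence $|\omega_A^v/v!|^2$ is the $v$th elementary symmetric function of the $\sigma_r^2$. Since $\sum\sigma_r^2=\sum_e|A_e|^2$ and wedging with $u$ is a contraction,
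\begin{equation}\label{eq:wedge}
\sum_{|V|=2v+1}|P_V(A)|^2\le\frac1{v!}\Bigl(\sum_e|A_e|^2\Bigr)^v .
\end{equation}
If $A$ is real with kernel $\R u$, the same normal form gives
\begin{equation}\label{eq:det}
P_S(A)^2=\det(A|_{u^\perp}),\qquad \sum_{|U|=k-2}P_U(A)^2=P_S(A)^2\sum_r\sigma_r^{-2}.
\end{equation}
For edge weights $s_e$ and a set $U$ of even size, $\haf(s_U)$ is the sum of $\prod s_e$ over the perfect matchings of $U$.

\begin{lemma}\label{lem:pf}
Let $l\ge1$. Let $\langle\cdot\rangle$ be the linear functional on polynomials of degree at most $2$ in each variable $A_e$ that is multiplicative over distinct edges and satisfies $\langle1\rangle=1$, $\langle A_e\rangle=m_e$, and $\langle(A_e-m_e)^2\rangle=s_e$, where $m_e,s_e\in\mathbb C$. For every $U\subseteq S$ of odd size,
\[
\langle P_U^2\rangle=\sum_{V\subseteq U,\ |V|\text{ odd}}P_V(m)^2\haf(s_{U\setminus V}).
\]
If $|s_e|\le1+\beta_e$ with $\beta_e\ge0$, then the terms with $|V|=2v+1$ have total absolute value at most
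\[
H\exp\Bigl(\frac3l\sum_e\beta_e\Bigr)\frac1{v!}\Bigl(\frac3l\sum_e|m_e|^2\Bigr)^v .
\]
\end{lemma}

\begin{proof}
Writing $\omega_A=\omega_m+\omega_{A-m}$ gives $P_U(A)=\sum_V\pm P_V(m)\Pf((A-m)_{U\setminus V})$. The monomials in the variables $A_e-m_e$ correspond to distinct matchings. The functional vanishes on the product of two different such monomials, which proves the identity.

For $r\le l$ we have $H/(2l-2r-1)!!\ge l!/(l-r)!\ge(l/3)^r$. Expanding $\prod(1+\beta_e)$ over each matching therefore gives
\[
|\haf(s_{U\setminus V})|\le\sum_{r\ge0}H(3/l)^{v+r}\frac{(\sum_e\beta_e)^r}{r!}.
\]
Now apply \eqref{eq:wedge}.
\end{proof}

The next lemma evaluates hafnians with entries close to $1$. Its proof combines an integral representation in the manner of Godsil \cite{Godsil} with the Heilmann--Lieb recursion \cite{HL}.

\begin{lemma}\label{lem:haf}
Let $y_{ij}=y_{ji}$ be complex edge weights on $2l$ vertices, with $|y_e|\le l^{-0.45}$ and $|\sum_ey_e|\le l^{1.1}$. Put $d_i=(2l)^{-1}\sum_{j\ne i}y_{ij}$. Uniformly as $l\to\infty$,
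\[
\frac{\haf(1+y)}{(2l-1)!!}=(1+o(1))\exp\Bigl(\frac12\sum_id_i-\frac12\sum_id_i^2\Bigr)+o(1).
\]
\end{lemma}

\begin{proof}
Let $M_V(\lambda)$ be the sum of $\prod\lambda_e$ over all matchings in $V$, including the empty one. We omit $V$ when it is the whole vertex set. Let $Y$ be chi-squared with $2l+1$ degrees of freedom. Then $\E Y^{-r}=(2l-2r-1)!!/(2l-1)!!$ for $r\le l$, so the left side equals $\E M(y/Y)$. We have
\[
|M(y/Y)|\le\max\{1,l/(3Y)\}^l\exp(6l^{0.55}),\qquad \E\,(l/(3Y))^l\le(e/3)^l .
\]
The event $|Y-2l|>l^{0.8}$ has probability at most $\exp(-cl^{0.6})$ for some $c>0$, so it contributes $o(1)$.

Outside this event put $\lambda=y/Y$ and $\Delta=\max_i\sum_j|\lambda_{ij}|=O(l^{-0.45})$. The recursion $M_V=M_{V\setminus i}+\sum_{j\in V\setminus i}\lambda_{ij}M_{V\setminus\{i,j\}}$ shows by induction that $|M_V/M_{V\setminus i}-1|\le2\Delta$. Applying it twice gives
\[
\log\frac{M_V}{M_{V\setminus i}}=\sum_j\lambda_{ij}-\sum_{j\ne j'}\lambda_{ij}\lambda_{jj'}-\frac12\Bigl(\sum_j\lambda_{ij}\Bigr)^2+O(\Delta^3),
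\]
where $j,j'$ range over $V\setminus i$. Delete the vertices one at a time and add these equations. Each pair of distinct adjacent edges is counted once, when its first vertex is deleted. Thus
\[
\log M(\lambda)=\sum_e\lambda_e-\frac12\sum_i\Bigl(\sum_j\lambda_{ij}\Bigr)^2+\frac12\sum_e\lambda_e^2+O(l\Delta^3).
\]
The last two terms are $o(1)$. The first two are $O(l^{0.1})$, so replacing $Y$ by $2l$ changes them by $O(l^{-0.1})$.
\end{proof}

\section{Random Symmetric Zero-sum Games}

Fix $\varepsilon\in(0,1]$ and $K,D>0$. A random game $X$ is \emph{admissible} if the entries $X_{ij}$, $i<j$, are independent and
\[
\E X_{ij}=0,\qquad \E X_{ij}^2=1,\qquad \E|X_{ij}|^{4+\varepsilon}\le K .
\]
Their laws may depend on $i$, $j$, and $n$. Throughout, $n$ is large and constants $C$ depend only on $\varepsilon,K,D$. Limits are taken as $n\to\infty$, uniformly over admissible games. We write $o_P(1)$ for terms that tend to $0$ in probability and $O_P(1)$ for terms bounded in probability. Put
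\[
a=\sqrt{2/\pi},\qquad \mu_{ij}=\E X_{ij}^3,\qquad \theta_i=\frac{\gamma_i}{3\sqrt{\pi n}},\qquad \tau=\sum_i\theta_i^2=\frac{\rho}{9\pi},
\]
with $\gamma_i$ and $\rho$ as in the introduction. The matrix $\mu$ is bounded and skew-symmetric. Hence $\theta_i=O(n^{-1/2})$, $\tau=O(1)$, and $\sum_i\theta_i=0$.

We define two laws on nonnegative vectors. Let $\zeta_1,\dots,\zeta_n$ be independent, where $\zeta_i$ has density proportional to
\[
\exp(-z^2/2-\theta_iz^3)\quad\text{on }[-\log n,\log n].
\]
The \emph{model law} $\bM$ is the law of $(\max\{\zeta_i,0\})_{i\in N}$, conditioned on having an odd number of positive coordinates. The \emph{reference law} $\bQ$ is defined in the same way from standard normal variables.

If $x\sim\bQ$, then $S=x_+$ is a uniformly random set of odd size. Given $S$, the coordinates $x_j$, $j\in S$, are independent and half-normal, and their first four moments are $a,1,2a,3$. Since $\sum\theta_i=0$, we have $\sum_{i\notin S}\theta_i=O_P(1)$.

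Call a set $S$ of odd size $k$ \emph{balanced} if
\[
\Bigl|k-\frac n2\Bigr|\le n^{2/3},\qquad \max_{i\in N}\Bigl|\sum_{j\in S}\mu_{ij}-\frac{n\gamma_i}2\Bigr|\le n^{2/3},\qquad\Bigl|\sum_{i\in S}\theta_i^2-\frac\tau2\Bigr|\le n^{-1/3}.
\]
By Hoeffding's inequality, $S$ is balanced with $\bQ$-probability $1-o(1)$. For balanced $S$, uniformly in $i\in N$,
\begin{equation}\label{eq:bal}
\frac a{k^{3/2}}\sum_{j\in S}\mu_{ij}=6\theta_i+o(n^{-1/2}),\qquad \frac a{k^{3/2}}\sum_{j\notin S}\mu_{ij}=6\theta_i+o(n^{-1/2}).
\end{equation}

\begin{lemma}\label{lem:model}
We have $\Pr(\zeta_i>0)=\frac12-a\theta_i+O(n^{-3/2})$. The density $\Lambda=d\bM/d\bQ$ satisfies $\E_{\bQ}\Lambda^2=O(1)$, and under $\bQ$ we have $\Lambda=\exp(\ell+o_P(1))$, where
\[
\ell(x)=-\sum_{j\in S}\theta_jx_j^3+2a\sum_{i\notin S}\theta_i-\Bigl(\frac{15}4+a^2\Bigr)\tau .
\]
\end{lemma}

\begin{proof}
For a standard normal $g$ and $\theta=O(n^{-1/2})$, Taylor's formula gives
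\[
\E[e^{\mp\theta g^3};\,0<g\le\log n]=\tfrac12\mp a\theta+\tfrac{15}4\theta^2+O(n^{-3/2}).
\]
This proves the first claim. It also determines the logarithm of the likelihood ratio of $\max\{\zeta_i,0\}$ to $\max\{g,0\}$. Up to $O(n^{-3/2})$, it is $-\theta_iz^3-\frac{15}2\theta_i^2$ at $z\in(0,\log n]$ and $2a\theta_i-2a^2\theta_i^2$ at $0$. The ratio has second moment $1+O(1/n)$. The number of positive $\zeta_i$ is odd with probability $\frac12+o(1)$. Multiply over $i$ and use that $S$ is balanced with probability $1-o(1)$.
\end{proof}

\section{The Result}

We will show that the optimal strategy of $X$ behaves like a normalized sample from $\bM$. Most of the argument concerns the perturbed game
\[
G=\sqrt{1-\eta^2}\,X+\eta Z,\qquad \eta=n^{-D-10},
\]
where $Z$ is an independent game with independent standard normal entries above the diagonal. We put $W=n/\eta$. The game $G$ is admissible with a larger $K$. Until the proof of Theorem~\ref{thm:main}, the quantities $\mu,\gamma,\theta,\tau,\bM$ refer to $G$. Since $G$ has a density, it almost surely has a unique optimal strategy, whose support has odd size.

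For $|S|=k=2l+1$, a unit vector $u\in\R^S$, and $w\in u^\perp\subseteq\R^S$, put $t_{ij}=w_iu_j-w_ju_i$. Then $w^TG_Su=\sum_et_eG_e$ and $\sum_et_e^2=|w|^2$. For $U\subseteq S$ of odd size and $i\notin S$, define
\[
\Psi_U(w)=\E\bigl[P_U(G_S)^2e^{\ii\sum_et_eG_e}\bigr],\quad f_U(u)=\frac1{(2\pi)^lH}\int_{u^\perp}\Psi_U(w)\,dw,\quad q_i(u)=\Pr((Gu)_i<0).
\]

Scale the optimal strategy of $G$ to a unit vector $u$, and let $S$ be its support. Multiply $u$ by a radius that, given $G$, has the chi distribution with $|S|$ degrees of freedom. Call the resulting vector $x$ and its law $\bP$. When $|S|\ge3$, let $\sigma$ be the least nonzero singular value of $G_S$.

\begin{lemma}\label{lem:KR}
With $S=x_+$ and $u=x/|x|$, the density of $\bP$ with respect to $\bQ$ is
\[
L(x)=f_S(u)\prod_{i\notin S}2q_i(u).
\]
For every measurable set $B$ of vectors with support size at least $3$,
\begin{equation}\label{eq:sigma}
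\E[\sigma^{-2};\,x\in B]\le\int_B\ \sum_{U\subseteq S,\,|U|=|S|-2}f_U(u)\prod_{i\notin S}2q_i(u)\,d\bQ .
\end{equation}
\end{lemma}

\begin{proof}
Fix $S$. For $k=1$ we have $f_S=1$ and the formula is immediate, so let $k\ge3$. Let $\varrho$ be the density of $G_S$ in the coordinates $A_e$. The map $A\mapsto Au\in u^\perp$ has normal Jacobian $1$, because its adjoint $w\mapsto(t_e)$ is an isometry. At a zero, the vector field $u\mapsto Au$ on the unit sphere has Jacobian $\det(A|_{u^\perp})=P_S(A)^2$. The coarea formula thus gives the Kac--Rice identity
\[
\E\sum_{|u|=1,\ G_Su=0}\Phi(G_S,u)=\int_{|u|=1}\int_{Au=0}\Phi(A,u)P_S(A)^2\varrho(A)\,dA\,du
\]
for measurable $\Phi\ge0$. By Fourier inversion,
\[
\int_{Au=0}P_U(A)^2\varrho(A)\,dA=(2\pi)^{-2l}\int_{u^\perp}\Psi_U=(2\pi)^{-l}Hf_U(u).
\]
To justify the inversion, condition on $X$, so that the integrand is a polynomial times a Gaussian density, and then average over $X$.

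The positive part of the sphere has area $2^{1-k}(2\pi)^l/H$. The rows $(G_{ij})_{j\in S}$, $i\notin S$, are independent of each other and of $G_S$. By \eqref{eq:opt}, a positive null vector $u$ of $G_S$ therefore gives an optimal strategy with conditional probability $\prod_{i\notin S}q_i(u)$. Since $2^{1-k}\prod q_i=2^{1-n}\prod 2q_i$, the formula for $L$ follows. For \eqref{eq:sigma}, insert the factor $\sum_r\sigma_r^{-2}$ into $\Phi$ and use \eqref{eq:det}.
\end{proof}

Our task is to show that $L$ is close to $\Lambda$. If the payoffs lie on a lattice, their characteristic functions return to modulus almost $1$ away from the origin. We first show that, for typical $u$, the frequencies $t_e$ cannot exploit this on too many edges at once.

Let $\varphi_e$ be the characteristic function of $G_e$. Put $\psi_e=1-|\varphi_e|^2$ and $\|t\|_e=\psi_e(t)^{1/2}$. If $G_e'$ is an independent copy of $G_e$, then $\psi_e(t)=\frac12\E|1-e^{\ii t(G_e-G_e')}|^2$. So $\|\cdot\|_e$ is even and subadditive, and for some constant $C_0\ge1$,
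\begin{equation}\label{eq:psi}
t^2-C_0t^4\le\psi_e(t)\le\min\{t^2,1\}.
\end{equation}
Let $\delta=(8C_0)^{-1/2}$. For $|t|\le\delta$ we have $\psi_e(t)\ge t^2/2$, and in particular $\|t\|_e\ge|t|/2$. Finally, put $\Xi(w)=\sum_e\psi_e(t_e)^2$, where the sum is over the edges in $S$.

\begin{lemma}\label{lem:good}
Let $S$ be balanced, let $x_j$, $j\in S$, be independent and half-normal, and let $u=x/|x|$. With probability $1-o(1)$, the vector $x$ is \emph{good}, meaning that:
\begin{enumerate}
\item[(a)] $\max_j x_j\le\log n$, $|x|^2\ge k/2$, and $\sum_j x_j^4\le4k$;
\item[(b)] $\sum_{j\in S}\psi_{ij}(su_j)\ge n^{0.9}$ whenever $i\notin S$ and $\delta/\max_ju_j\le s\le W$;
\item[(c)] for every $w\in u^\perp$ with $|w|\le W$, there is a set $J\subseteq S$ that meets every edge with $|t_e|>\delta$ and satisfies $\Xi(w)\ge n^{0.1}|J|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the Gaussian tail bound and the law of large numbers. For the rest we use the following observation. If any two points of a closed set $E$ are at distance at most $d_1$ or at least $d_2$, then
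\begin{equation}\label{eq:sparse}
\Pr(x_j\in E)\le d_1(1+1/d_2).
\end{equation}
Indeed, $E$ meets each interval $[rd_2,(r+1)d_2)$ in a set of diameter at most $d_1$, and the half-normal density is decreasing and less than $1$.

Partition $S$ into fixed blocks $R$ of size between $\log n$ and $3\log n$. For $j\in N\setminus R$ and $v\in\R^R$, put $\|v\|_{R,j}=\max_{i\in R}\|v_i\|_{ij}$.

\emph{Step 1. With probability $1-o(1)$, every block $R$ satisfies $\max_{i\in R}x_i\le\log n$ and}
\begin{equation}\label{eq:D1}
\|\lambda x_R\|_{R,j}\ge n^{-0.01}\min\{|\lambda|,1\}\qquad(j\in N\setminus R,\ |\lambda|\le W^2).
\end{equation}
With probability $1-o(1)$, all blocks satisfy $2n^{-0.01}\le\max_{i\in R}x_i\le\log n$. This settles the range $|\lambda|\le\delta/\log n$. Now fix $|\lambda|\ge\delta/\log n$. Any two points of $\{s:\|\lambda s\|_{ij}\le2n^{-0.01}\}$ are at distance at most $8n^{-0.01}/|\lambda|$ or at least $\delta/|\lambda|$. By \eqref{eq:sparse} and independence,
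\[
\Pr(\|\lambda x_R\|_{R,j}\le2n^{-0.01})\le(Cn^{-0.01}\log n)^{\log n}.
\]
This is smaller than every power of $1/n$. Take a union bound over $R$, $j$, and a grid of values of $\lambda$ with mesh $1/n$. Since $\lambda\mapsto\|\lambda x_R\|_{R,j}$ has Lipschitz constant at most $\log n$, \eqref{eq:D1} follows. Summing the square of \eqref{eq:D1} over the blocks, with $\lambda=s/|x|$, proves (b).

\emph{Step 2. With probability $1-o(1)$, the following holds for every block $R$ and every $v\perp x_R$ with $n^{-0.15}\le|v|\le W$. At most $k/2$ indices $j\in S\setminus R$ admit a number $|\lambda|\le nW$ with $\|x_jv-\lambda x_R\|_{R,j}\le n^{-0.2}$.}

Condition on a value of $x_R$ with the properties in Step 1, and fix $v$. Let $E_j$ be the set of $s$ such that $\|sv-\lambda x_R\|_{R,j}\le2n^{-0.2}$ for some $|\lambda|\le nW$. Take $s,s'\in E_j$ with corresponding numbers $\lambda,\lambda'$. Then
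\[
y=(s-s')v-(\lambda-\lambda')x_R\quad\text{satisfies}\quad\|y\|_{R,j}\le4n^{-0.2}.
\]
Suppose that $|s-s'||v|<n^{-0.1}$. Then $\|(\lambda-\lambda')x_R\|_{R,j}\le2n^{-0.1}$, so $|\lambda-\lambda'|\le2n^{-0.09}$ by \eqref{eq:D1}. All entries of $y$ are therefore at most $\delta$ in absolute value, and hence at most $8n^{-0.2}$. By orthogonality, $|s-s'||v|\le|y|\le n^{-0.19}$.

We may thus apply \eqref{eq:sparse} with $d_1=n^{-0.19}/|v|$ and $d_2=n^{-0.1}/|v|$, which gives $\Pr(x_j\in E_j)\le2n^{-0.04}$. These events are independent. More than $k/2$ of them occur with probability at most $2^k(2n^{-0.04})^{k/2}\le e^{-n}$. The allowed vectors $v$ have a $1/n$-net of size $\exp(O(\log^2n))$. Under (a), moving $v$ to the net changes $x_jv$ by less than $n^{-0.2}$. A union bound completes this step.

\emph{Step 3. Part (a) and the conclusions of Steps 1 and 2 imply (c).}
If $\Xi(w)\ge n^{1.1}$, take $J=S$. Otherwise put $z=w/|x|$, so that $t_{ij}=z_ix_j-z_jx_i$. By averaging, some block $R$ satisfies
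\[
\sum_{j\in S\setminus R}\|x_jz_R-z_jx_R\|_{R,j}^4=O(n^{0.1}\log n).
\]
So all but $O(n^{0.9}\log n)$ indices $j\in S\setminus R$ satisfy $\|x_jz_R-z_jx_R\|_{R,j}\le n^{-0.2}$.

Subtract a multiple of $x$ from $z$ so that $z_R\perp x_R$. This does not change the $t_{ij}$. Since $|x_R|\ge n^{-0.01}$ by \eqref{eq:D1}, afterwards $|z_R|\le W$ and all $|z_j|\le nW$. Step 2 now forces $|z_R|<n^{-0.15}$. For the nonexceptional $j$ it follows that $\|z_jx_R\|_{R,j}\le n^{-0.14}$, and so $|z_j|\le n^{-0.13}$ by \eqref{eq:D1}. In particular, at least half of the blocks $R'$ satisfy $\max_{i\in R'}|z_i|\le n^{-0.13}$.

Let $J=\{j:|z_j|\ge n^{-0.1}\}$. An edge disjoint from $J$ has $|t_e|\le2n^{-0.1}\log n\le\delta$. The blocks $R'$ above are disjoint from $J$. For each of them and each $j\in J$, \eqref{eq:D1} gives
\[
\|x_jz_{R'}-z_jx_{R'}\|_{R',j}\ge n^{-0.11}-n^{-0.13}\log n\ge n^{-0.12}.
\]
Hence $\Xi(w)\ge|J|\,n^{-0.48}k/(6\log n)\ge n^{0.1}|J|$.
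\end{proof}

We can now confine the integral defining $f_U$ to a region where the integrand is dominated by a Gaussian. For $T\ge0$, let $\Omega_T=\{w\in u^\perp:|w|\le W,\ \Xi(w)<T\}$.

\begin{lemma}\label{lem:tail}
Let $S$ be balanced, $x$ good, and $U\subseteq S$ of odd size. Then
\[
\frac1{(2\pi)^lH}\int_{u^\perp\setminus\Omega_T}|\Psi_U|\le Ce^{-T/8}+o(1).
\]
In particular, $f_U(u)=O(1)$. For fixed $T$ and large $n$, we have $|\Psi_U(w)|\le C_THe^{-|w|^2/2}$ on $\Omega_T$.
\end{lemma}

\begin{proof}
Write $\psi_e=\psi_e(t_e)$. The number $\Psi_U(w)$ is a polynomial in
\[
\alpha_e=\E e^{\ii t_eG_e},\qquad \alpha_e'=\E G_ee^{\ii t_eG_e},\qquad\alpha_e''=\E G_e^2e^{\ii t_eG_e}.
\]
Here $|\alpha_e|\le e^{-\psi_e/2}$ and $|\alpha_e''|\le1$. Also $|\alpha_e'|=|\E G_e(e^{\ii t_eG_e}-\alpha_e)|\le\psi_e^{1/2}$ by Cauchy--Schwarz.

Keep $\alpha',\alpha''$ fixed and regard the $\alpha_e$ as free variables. By the maximum modulus principle, it suffices to bound the polynomial when $|\alpha_e|=e^{-\psi_e/2}$ for all $e$. There it equals $\langle P_U^2\rangle\prod_e\alpha_e$, with $m_e=\alpha_e'/\alpha_e$ and $s_e=\alpha_e''/\alpha_e-m_e^2$. Since $\psi_e\le1$, we have $|m_e|^2\le3\psi_e$ and $|s_e|\le1+4\psi_e$. Lemma~\ref{lem:pf} yields
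\begin{equation}\label{eq:Psi}
|\Psi_U(w)|\le H\exp\Bigl(-\Bigl(\frac12-\frac{21}l\Bigr)\sum_e\psi_e\Bigr).
\end{equation}

On $\Omega_T$, the set $J$ in Lemma~\ref{lem:good}(c) is empty for large $n$, so all $|t_e|\le\delta$. Then $\sum t_e^4\le4T$ and $|w|^2=\sum t_e^2\le2n\sqrt T$. The last claim of the lemma follows from \eqref{eq:psi} and \eqref{eq:Psi}.

For any $|w|\le W$, Lemma~\ref{lem:good}(c) shows that at most $n^{0.9}\,\Xi(w)$ edges have $|t_e|>\delta$. Define
\[
h(t)=\begin{cases}(\frac12-\frac{21}l)t^2-C_0t^4,&|t|\le\delta,\\ \frac14n^{-0.9},&|t|>\delta.\end{cases}
\]
The quantity $(\frac12-\frac{21}l)\psi_e-\frac38\psi_e^2$ is nonnegative, and it is at least $h(t_e)$ when $|t_e|\le\delta$. Summing over $e$ and adding $\Xi/4$, we obtain from \eqref{eq:Psi} that
\[
|\Psi_U(w)|\le He^{-\Xi(w)/8}\prod_ee^{-h(t_e)} .
\]

Put $r_{ij}=u_i^2+u_j^2$. Then $t_e=\sqrt{r_e}\,v_e^Tw$ for unit vectors $v_e\in u^\perp$, and $\sum r_ev_ev_e^T=I$ on $u^\perp$. We have $\sum r_e=2l$. Lemma~\ref{lem:good}(a) gives $\sum r_e^2\le32$ and $r_e\le4\log^2n/k$. Furthermore,
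\[
\int_{-W}^We^{-h(\sqrt{r_e}s)/r_e}\,ds\le\sqrt{2\pi}\,\bigl(1+C(r_e+1/n)\bigr).
\]
To see this, note that for $\sqrt{r_e}|s|\le\delta$ the exponent is $-s^2/2+y$ with $y=21s^2/l+C_0r_es^4\le s^2/4$, and use $e^y\le1+ye^y$. The remaining $s$ contribute at most $2W\exp(-n^{-0.9}/(4r_e))=o(1/n)$. Now \eqref{eq:BL} gives
\[
\int_{|w|\le W}\prod_ee^{-h(t_e)}\,dw\le(2\pi)^l\exp\Bigl(C\sum_er_e(r_e+1/n)\Bigr)\le C(2\pi)^l .
\]

It remains to treat $|w|>W$. The Gaussian component of $G$ gives $|\alpha_e|\le e^{-\eta^2t_e^2/2}$ and $|\alpha_e'|,|\alpha_e''|\le Ce^{-\eta^2t_e^2/4}$. Each monomial of $P_U^2$ involves at most $k$ edges, so $|\Psi_U(w)|\le n^{Cn}e^{-\eta^2|w|^2/4}$. The integral of this bound over $|w|>W$ is at most $n^{Cn}e^{-n^2/8}(8\pi/\eta^2)^l=o(1)$.
\end{proof}

The first factor of $L$ can now be evaluated. The fourth moments of the payoffs enter twice, and the two contributions cancel.

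\begin{proposition}\label{prop:inside}
Under $\bQ$, we have $f_S(u)=e^{-15\tau/4}+o_P(1)$.
\end{proposition}

\begin{proof}
Fix a balanced $S$. All indices in this proof lie in $S$. Let $g$ be a standard normal vector in $\R^S$ that is independent of $x$, and let $w$ be its projection onto $u^\perp$. Then
\[
f_S(u)=\E_gF,\qquad F=H^{-1}e^{|w|^2/2}\Psi_S(w),\qquad t_{ij}=\frac{g_ix_j-g_jx_i}{|x|}.
\]
We first evaluate $F$ in probability under the joint law of $(x,g)$. We have $|x|^2/k=1+o_P(1)$, $\sum t_e^2=O_P(n)$, and $\sum t_e^4=O_P(1)$. With probability $1-o(1)$, also $\max|t_e|\le n^{-1/2}\log^3n$.

Let $\kappa_e=\E G_e^4-3$. Near $0$, the fourth derivative of $\log\varphi_e$ is H\"older continuous of order $\varepsilon$, uniformly in $e$. Hence
\begin{align*}
\log\varphi_e(t_e)&=-\tfrac12t_e^2-\tfrac\ii6\mu_et_e^3+\tfrac1{24}\kappa_et_e^4+O(|t_e|^{4+\varepsilon}),\\
m_e:=-\ii(\log\varphi_e)'(t_e)&=\ii t_e+O(t_e^2),\\
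s_e:=-(\log\varphi_e)''(t_e)&=1+\ii\mu_et_e-\tfrac12\kappa_et_e^2+O(|t_e|^{2+\varepsilon}).
\end{align*}
With these $m_e$ and $s_e$, we have $\Psi_S(w)=\langle P_S^2\rangle\prod_e\varphi_e(t_e)$. Since $t=wu^T-uw^T$, we may replace $m$ by $m-\ii t$ in Lemma~\ref{lem:pf}. Moreover, $\sum|m_e-\ii t_e|^2=O_P(1)$ and $|s_e|\le1+Ct_e^2$. So the terms with $|V|\ge3$ contribute $H\cdot O_P(1/n)$, and
\begin{equation}\label{eq:F}
F=\exp\Bigl(-\frac\ii6\sum_e\mu_et_e^3+\frac1{24}\sum_e\kappa_et_e^4+o_P(1)\Bigr)\Bigl(\sum_ju_j^2\frac{\haf(s_{S\setminus j})}H+o_P(1)\Bigr).
\end{equation}

To evaluate the sums, put $\xi_i=(x_i,g_i)$. Let $b(\xi_i,\xi_j)$ be a fixed polynomial that changes sign when its arguments are exchanged, and let $\bar b(\xi_i)=\E[b(\xi_i,\xi_j)\mid\xi_i]$. The remainders $b(\xi_i,\xi_j)-\bar b(\xi_i)+\bar b(\xi_j)$ of different edges are centered and uncorrelated. Therefore
\[
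\sum_{i<j}\mu_{ij}b(\xi_i,\xi_j)=\sum_i\bar b(\xi_i)\sum_j\mu_{ij}+O_P(n).
\]
For $b=g_ix_j-g_jx_i$ we get $\bar b=ag_i$, and for its cube we get $\bar b=a(2g_i^3+3g_ix_i^2)$. These variables are centered and independent, so \eqref{eq:bal} gives
\[
\frac1k\sum_e\mu_et_e=6\sum_i\theta_ig_i+o_P(1),\qquad\sum_e\mu_et_e^3=6\sum_i\theta_i(2g_i^3+3g_ix_i^2)+o_P(1).
\]
The second and fourth moments of $g_ix_j-g_jx_i$ are $2$ and $24$. With $\bar\kappa=k^{-2}\sum_e\kappa_e$, Chebyshev's inequality gives
\[
\frac1{2k}\sum_e\kappa_et_e^2=\bar\kappa+o_P(1),\qquad\frac1{24}\sum_e\kappa_et_e^4=\bar\kappa+o_P(1).
\]

Put $d_i=(2l)^{-1}\sum_{j\ne i}(s_{ij}-1)$. The last two displays show that
\[
\frac12\sum_id_i=6\ii\sum_i\theta_ig_i-\bar\kappa+o_P(1).
\]
The variable $k^{-3/2}\sum_j\mu_{ij}(g_i(x_j-a)-g_jx_i)$ has second moment $O(n^{-2})$. Together with \eqref{eq:bal}, this gives $\sum_i|d_i-6\ii\theta_ig_i|^2=o_P(1)$. Hence
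\[
-\frac12\sum_id_i^2=18\sum_i\theta_i^2g_i^2+o_P(1)=9\tau+o_P(1).
\]
With probability $1-o(1)$, Lemma~\ref{lem:haf} applies to $y=s-1$ on all the sets $S\setminus j$, and deleting $j$ changes the last two expressions by $o(1)$ uniformly in $j$. In \eqref{eq:F} the terms $\bar\kappa$ cancel, and we obtain $F=F^*+o_P(1)$, where
\[
F^*=\exp\Bigl(9\tau-\ii\sum_i\theta_i\bigl(2g_i^3-6g_i+3g_ix_i^2\bigr)\Bigr).
\]

Given $x$, the summands in the exponent are independent and centered. Their variances add up to $\sum_i\theta_i^2(24+9x_i^4)=51\tau/2+o_P(1)$, and their third absolute moments add up to $o_P(1)$. Thus
\[
\E_gF^*=e^{9\tau-51\tau/4}+o_P(1)=e^{-15\tau/4}+o_P(1).
\]

Finally, fix $T$. The variable $F^*$ is bounded, and for good $x$ Lemma~\ref{lem:tail} bounds $F$ on $\Omega_T$. So $\E_g[F-F^*;\,\Omega_T]=o_P(1)$. For good $x$, the same lemma bounds the contribution of $F$ outside $\Omega_T$ by $Ce^{-T/8}+o(1)$. The contribution of $F^*$ outside $\Omega_T$ is at most $C/T+o(1)$, since $\E_g\Xi\le\E_g\sum t_e^4=3\sum r_e^2\le96$. Let $n\to\infty$ and then $T\to\infty$.
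\end{proof}

We turn to the actions outside the support.

\begin{proposition}\label{prop:outside}
Under $\bQ$, we have $\prod_{i\notin S}2q_i(u)=\exp(\ell(x)+15\tau/4+o_P(1))$. Moreover, for every fixed good $x$ with balanced support $S$ and every $i\notin S$, we have $q_i(u)\ge1/3$, and the density of $(Gu)_i$ is at most $C$.
\end{proposition}

\begin{proof}
Let $S$ be balanced and $x$ good. Then $\sum u_j^4=O(1/n)$ and $\lambda_i:=\sum_{j\in S}\mu_{ij}u_j^3=O(n^{-1/2})$. Let $\chi(s)$ be the characteristic function of $(Gu)_i=\sum_jG_{ij}u_j$. For $s\ge0$,
\[
|\chi(s)|\le\begin{cases}e^{-s^2/4},&s\le\delta/\max_j u_j,\\ \exp(-n^{0.9}/2),&\delta/\max_j u_j\le s\le W,\\ e^{-\eta^2s^2/2},&s\ge W.\end{cases}
\]
The middle case is Lemma~\ref{lem:good}(b). Thus $\int|\chi|=O(1)$, which bounds the density, and $\int_{\log n}^\infty|\chi|=o(1/n)$.

For $0\le s\le\log n$, expand the logarithm of each factor of $\chi$ as in the previous proof. The term of order four is real, and $\sum u_j^{4+\varepsilon}=O(n^{-1-\varepsilon/2}\log n)$. Therefore
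\[
\operatorname{Im}\chi(s)=-\tfrac16\lambda_is^3e^{-s^2/2}+O(sn^{-1-\varepsilon/3}).
\]
The inversion formula $q_i=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\chi(s)\,ds/s$ gives $2q_i=1+a\lambda_i/6+o(1/n)$, uniformly in $i$. In particular $q_i\ge1/3$, and
\[
\sum_{i\notin S}\log2q_i=\sum_{i\notin S}\frac{a\lambda_i}6-\frac12\sum_{i\notin S}\Bigl(\frac{a\lambda_i}6\Bigr)^2+o(1).
\]

Now let $x\sim\bQ$, and write $x_j^3=(x_j^3-2a)+2a$. Skew-symmetry gives $\sum_{i\notin S,\,j\in S}\mu_{ij}=n\sum_{i\notin S}\gamma_i$. Using \eqref{eq:bal} for the centered part, and $\sum_{i\notin S}\theta_i=O_P(1)$ for the constant part, we get
\begin{align*}
\sum_{i\notin S}\frac{a\lambda_i}6&=-\sum_{j\in S}\theta_j(x_j^3-2a)+4a\sum_{i\notin S}\theta_i+o_P(1)\\
&=-\sum_{j\in S}\theta_jx_j^3+2a\sum_{i\notin S}\theta_i+o_P(1).
\end{align*}
The second line uses $\sum_{i\in N}\theta_i=0$.

Given a balanced $S$, the variable $k^{-3/2}\sum_{j\in S}\mu_{ij}(x_j^3-2a)$ has second moment $O(n^{-2})$. So \eqref{eq:bal} also gives $\sum_{i\notin S}(a\lambda_i/6-2a\theta_i)^2=o_P(1)$. It follows that $\frac12\sum_{i\notin S}(a\lambda_i/6)^2=a^2\tau+o_P(1)$, which completes the proof.
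\end{proof}

It remains to combine the two propositions and to remove the perturbation. Let $\Pi(S)$ be the probability that $X$ has a unique optimal strategy and that its support is $S$. Recall that $\Pi(S)=0$ when $|S|$ is even. In the statements below, $\gamma$, $\rho$, and $\bM$ are those of $X$.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1]$ and $K,D>0$. Let $X$ be a random game with $n$ actions whose entries above the diagonal are independent, with mean $0$, variance $1$, and $\E|X_{ij}|^{4+\varepsilon}\le K$. The following hold as $n\to\infty$, uniformly over all such $X$.
\begin{enumerate}
\item[(i)] There is a coupling of $X$ with $y\sim\bM$ such that, with probability $1-o(1)$, the game $X$ has a unique optimal strategy $p$, and
\[
p_+=y_+,\qquad\sum_{i\in N}\Bigl|p_i-\frac{y_i}{\sum_jy_j}\Bigr|\le n^{-D}.
\]
\item[(ii)] The distribution of the support satisfies
\[
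\sum_{|S|\text{ odd}}\Bigl|\Pi(S)-2^{-(n-1)}\exp\Bigl(-\frac{4\sqrt2}{3\pi\sqrt n}\sum_{i\in S}\gamma_i-\frac{4\rho}{9\pi^2}\Bigr)\Bigr|=o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:model} and~\ref{lem:KR} and Propositions~\ref{prop:inside} and~\ref{prop:outside}, $L/\Lambda\to1$ in $\bQ$-probability. Both functions are probability densities, and $\E_{\bQ}\Lambda^2=O(1)$. The total variation distance between $\bP$ and the model law of $G$ is therefore $\E_{\bQ}\max\{\Lambda-L,0\}=o(1)$. By Cauchy--Schwarz, events of $\bQ$-probability $o(1)$ then also have $\bP$-probability $o(1)$.

The third moments of $G$ and $X$ differ by the factor $(1-\eta^2)^{3/2}$, so their model laws are at distance $o(1)$. Hence the vector $x$ constructed from $G$ can be coupled with $y$ so that $x=y$ with probability $1-o(1)$.

Next we show that the optimal strategy of $G$ is stable. Let $B$ be the set of good $x$ with balanced support $S$ such that $\min_{j\in S}u_j\ge n^{-2}$ and $\prod_{i\notin S}2q_i(u)\le n$. Then $\bQ(B)\to1$, and so $\bP(B)\to1$. By \eqref{eq:sigma} and Lemma~\ref{lem:tail}, $\E[\sigma^{-2};\,x\in B]=O(n^3)$.

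Given the support $S$, the matrix $G_S$, and $x\in B$, each row $(G_{ij})_{j\in S}$ with $i\notin S$ has its original law conditioned on $(Gu)_i<0$. By Proposition~\ref{prop:outside}, it satisfies $(Gu)_i>-n^{-2}$ with probability $O(n^{-2})$. A union bound and Markov's inequality now show that, with probability $1-o(1)$, the kernel of $G_S$ is $\R u$ and
\[
\min_{j\in S}u_j\ge n^{-2},\qquad\max_{i\notin S}(Gu)_i\le-n^{-2},\qquad\sigma\ge n^{-2},\qquad\|G\|_{\rm op},\|Z\|_{\rm op}\le n^2 .
\]

Assume these inequalities. The game $X'=G-\eta Z$ is a positive multiple of $X$. The matrix $X_S'$ is singular because it has odd order. Every unit vector $v$ in its kernel satisfies $|G_Sv|\le\eta n^2$, so the component of $v$ orthogonal to $u$ has length at most $\eta n^4$. The kernel is therefore one-dimensional, and we can choose $v$ with $|v-u|\le2\eta n^4$. Then $v$ is positive on $S$, and for $i\notin S$,
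\[
(X'v)_i\le-n^{-2}+3\eta n^6<0 .
\]
Thus $v/\sum_jv_j$ is optimal in $X$.

If $p$ is any optimal strategy of $X$, then $0\ge v^TX'p=-p^TX'v\ge0$. This forces $p_+\subseteq S$ and $X_S'p_S=0$, so $p$ is proportional to $v$. The $\ell^1$-distance between $p$ and $u/\sum_ju_j$ is at most $2\sqrt n\,|v-u|\le n^{-D}$. This proves (i).

By Lemma~\ref{lem:model} and $\sum\theta_i=0$, uniformly over sets $S$ of odd size,
\begin{align*}
\Pr(y_+=S)&=(1+o(1))\,2^{-(n-1)}\prod_{i\in S}(1-2a\theta_i)\prod_{i\notin S}(1+2a\theta_i)\\
&=(1+o(1))\,2^{-(n-1)}\exp\Bigl(-4a\sum_{i\in S}\theta_i-2a^2\tau\Bigr).
\end{align*}
The last exponent is the one in \eqref{eq:intro}, so (ii) follows from (i).
\end{proof}

The theorem shows how much of the uniform law remains true for admissible games. Write $\erf(s)=\frac2{\sqrt\pi}\int_0^se^{-r^2}dr$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main},
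\[
\frac12\sum_{|S|\text{ odd}}\bigl|\Pi(S)-2^{-(n-1)}\bigr|=\erf\Bigl(\frac{\sqrt\rho}{3\pi}\Bigr)+o(1).
\]
In particular, the support is asymptotically uniform on the sets of odd size if and only if $\rho\to0$. Whatever the value of $\rho$,
\[
\sum_{k\text{ odd}}\Bigl|\sum_{|S|=k}\Pi(S)-2^{-(n-1)}\binom nk\Bigr|=o(1).
\]
\end{corollary}

\begin{proof}
By passing to subsequences, we may assume that $2a\sqrt\tau$ converges to some $s\ge0$. Let $S$ be a uniformly random set of odd size, and put $Y=-4a\sum_{i\in S}\theta_i-2a^2\tau$. The first $n-1$ membership indicators are independent, so $Y$ converges in law to $sg-s^2/2$, where $g$ is standard normal. By Theorem~\ref{thm:main}, the first expression equals
\[
\E\max\{1-e^Y,0\}+o(1)=\erf\bigl(s/(2\sqrt2)\bigr)+o(1).
\]
Since $a\sqrt{\tau/2}=\sqrt\rho/(3\pi)$, this is the first claim.

Conditionally on $|S|=k$ with $|k-n/2|\le n^{2/3}$, the variable $Y$ has the same limit. For $s>0$ this is the central limit theorem for sampling without replacement \cite{Hajek}, which applies because $\sum\theta_i=0$, $\max|\theta_i|\to0$, and $k/n\to1/2$. For $s=0$ it follows from Chebyshev's inequality. Fatou's lemma gives $\E[e^Y\mid|S|=k]\ge1-o(1)$, uniformly in these $k$. Hence $\Pr(|y_+|=k)\ge(1-o(1))2^{-(n-1)}\binom nk$ for these odd $k$. The lower bounds add up to $1-o(1)$, which proves the last claim.
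\end{proof}

For an example, let the entries above the diagonal have one fixed admissible law with third moment $\mu$. Then $\gamma_i=\mu(n+1-2i)/n$ and $\rho\to\mu^2/3$. The distance from the uniform law tends to $\erf(|\mu|/(3\sqrt3\pi))$, which is about $0.138$ for centered exponential payoffs. By \eqref{eq:intro}, the actions at a disadvantage are those with positive average skewness.

If instead $n$ is odd and the same law is placed on the arcs of a regular tournament, then every $\gamma_i$ vanishes. The support is then asymptotically uniform, although for $\mu\ne0$ no off-diagonal payoff has a symmetric law.

Theorem~\ref{thm:main} is asymptotic and assumes independent payoffs with equal variances, whereas Brandl's theorem is exact and allows dependence. An error term cannot be avoided in our setting: for $n=2$ we have $\Pi(\{1\})=\Pr(X_{12}>0)$, which is not determined by three moments. Nor can the approximation of the weights in part (i) be replaced by equality, since $p$ takes only finitely many values when the payoffs do. We do not know whether moments of order $4+\varepsilon$ are necessary.

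\begin{thebibliography}{99}\small
\bibitem{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{Ball} K. Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376, Springer, 1989.
\bibitem{Brandl} F. Brandl. The distribution of optimal strategies in symmetric zero-sum games. \emph{Games and Economic Behavior} 104 (2017), 674--680.
\bibitem{CM} R. Cosson and L. Massouli\'e. The value of random zero-sum games. arXiv:2601.07759, 2026.
\bibitem{FM} W. G. Faris and R. S. Maier. The value of a random game: the advantage of rationality. \emph{Complex Systems} 1 (1987).
\bibitem{FR} D. C. Fisher and R. B. Reeves. Optimal strategies for random tournament games. \emph{Linear Algebra and its Applications} 217 (1995).
\bibitem{Godsil} C. D. Godsil. Hermite polynomials and a duality relation for matchings polynomials. \emph{Combinatorica} 1 (1981).
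\bibitem{Hajek} J. H\'ajek. Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences} 5 (1960).
\bibitem{HL} O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. \emph{Communications in Mathematical Physics} 25 (1972).
\bibitem{Jonasson} J. Jonasson. On the optimal strategy in a random game. \emph{Electronic Communications in Probability} 9 (2004), 132--139.
\bibitem{KS} B. Klartag and S. Sodin. Variations on the Berry--Esseen theorem. \emph{Theory of Probability and its Applications} 56 (2012).
\bibitem{KWKF} J. Knebel, M. F. Weber, T. Kr\"uger, and E. Frey. Evolutionary games of condensates in coupled birth--death processes. \emph{Nature Communications} 6 (2015).
\bibitem{McLennan} A. McLennan. The expected number of Nash equilibria of a normal form game. \emph{Econometrica} 73 (2005).
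\bibitem{NV} H. H. Nguyen and V. H. Vu. Normal vector of a random hyperplane. arXiv:1604.04897, 2016.
\bibitem{Roberts} D. P. Roberts. Kernel sizes for random matrix games. Manuscript, 2004.
\bibitem{RV08} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Advances in Mathematics} 218 (2008).
\bibitem{RV15} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{International Mathematics Research Notices}, 2015.
\bibitem{Youla} D. C. Youla. A normal form for a matrix under the unitary congruence group. \emph{Canadian Journal of Mathematics} 13 (1961).
\bibitem{Zhou} H. Zhou. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719, 2026.
\end{thebibliography}

\end{document}
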